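# A Direct Proof of Attitude Stabilization with Intermittent External Torque

Claude

*Autonomous unpublished manuscript*

## Abstract

The dynamically scaled attitude controller of Ram and Akella is revisited for a rigid spacecraft whose torque is multiplied by a bounded, continuously differentiable and persistently exciting gain. A misprint in its update law is corrected as the original derivation requires. The existing convergence proof uses an augmented storage function, a restriction on the filter bandwidth, and a quoted positive lower bound on the persistence filter state. Given that lower bound, a single integrating factor is shown to yield exponential convergence along each trajectory, for every bandwidth. A further elementary argument, with no lower bound assumed, shows that the angular velocity and the vector part of the quaternion tend to zero from every initial attitude and rate. The lower bound holds exactly when the scalar part of the quaternion tends to $+1$, and an example shows that it can fail under the original assumptions.

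## Introduction

This paper concerns the attitude stabilization of a spacecraft whose thrusters may be used only during prescribed windows of time. The schedule is modeled by a scalar gain $g(t)$ that multiplies the control torque and may vanish on whole intervals. Sufficient control authority is ensured by the following standard condition [1].

**Definition 1** (Persistent Excitation). The gain $g$ is persistently exciting (PE) if, for some positive constants $\mu_1$, $\mu_2$ and $T$,

$$\mu_1\le\int_t^{t+T}g^2\,d\tau\le\mu_2\qquad\text{for all }t\ge0. \tag{1}$$

With $\alpha=\mu_1/T$, counting complete windows gives

$$\int_s^t g^2\,d\tau\ge\alpha(t-s)-\mu_1\qquad\text{for }0\le s\le t. \tag{2}$$

Linear systems with PE input gains were studied by Chaillet et al. [2] and by Srikant and Akella [3], who introduced the persistence filter. Sukumar and Akella [4] applied a state-dependent version of the filter to attitude control. Their feedback contains the reciprocal of the filter state, which can produce large torques. Ram and Akella [5] replaced the reciprocal by a dynamic scaling factor. Their main result is that the angular velocity and the vector part of the quaternion still converge to zero. Their Lyapunov-like analysis is the only earlier proof known to us.

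This work gives a self-contained proof for the same controller and any bounded, $C^1$, PE gain. It rests on the observation that the attitude error and the rate error are damped by the same scalar coefficient, so that one integrating factor handles both.

The supporting techniques have precedents. Arguing by contradiction on the growth of a monotone gain is standard in high-gain adaptive control [6][7]. Extracting convergence from PE with an auxiliary function is in the spirit of Matrosov's method, as developed by Loría et al. [8]. The auxiliary function used here is modeled on the radial multiplier of Morawetz [9].

Vectors are written in boldface, $\|\cdot\|$ is the Euclidean norm, and $C$ denotes a positive constant that may depend on the trajectory and change from line to line, but is independent of time. The next two sections describe the model and the role of the filter. The controller, the theorem and its proof follow, and a single-axis example precedes the conclusions.

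## Kinematics and Dynamics

Let $(\beta_0,\boldsymbol\beta_v)$ be the unit attitude quaternion and $\boldsymbol\omega\in\mathbb R^3$ the body angular velocity. With $S(\mathbf x)\mathbf y=\mathbf x\times\mathbf y$, the equations of motion are

$$\dot\beta_0=-\tfrac12\boldsymbol\beta_v^\top\boldsymbol\omega,\qquad \dot{\boldsymbol\beta}_v=\tfrac12\big(\beta_0I+S(\boldsymbol\beta_v)\big)\boldsymbol\omega, \tag{3}$$

$$J\dot{\boldsymbol\omega}=-S(\boldsymbol\omega)J\boldsymbol\omega+g\,\mathbf u. \tag{4}$$

The inertia matrix $J$ is symmetric and positive definite, with smallest eigenvalue $J_{\min}$. As in [5], the gain $g$ is bounded, $C^1$ and PE. The control objective is $\boldsymbol\beta_v\to0$ and $\boldsymbol\omega\to0$. The two quaternions with $\beta_0=\pm1$ both represent the desired attitude.

## Motivation and the Persistence Filter

The persistence filter of [4][5] is

$$\dot R=-\lambda R+p,\qquad p=g^2(1+\beta_0),\qquad R(0)>0,\quad\lambda>0. \tag{5}$$

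Since $p$ is nonnegative and bounded, $R$ is positive and bounded. Variation of constants also gives

$$R(\tau)\ge e^{-\lambda T}\int_t^\tau p\,ds\qquad\text{for }t\le\tau\le t+T. \tag{6}$$

Ref. [5] assumes that $\beta_0=-1$ only at isolated instants, and quotes from [4] the bound

$$R_{\min}:=\inf_{t\ge0}R(t)>0. \tag{7}$$

It then treats the scaling factor as an estimate of $1/R_{\min}$ and adds the squared estimation error to a filter-weighted storage function. That function is shown to be nonincreasing when $\lambda>\max\{1/(2J_{\min}),1/2\}$, and convergence, including $\beta_0\to1$, is inferred.

Part (a) of the theorem below replaces this entire analysis. It starts from the same bound and needs no estimation error, bandwidth condition or Barbalat-type argument. Eq. (7) cannot be taken for granted, however, because the filter input depends on the closed-loop state. Part (b) therefore establishes the control objective without it.

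## Controller and Convergence Analysis

The control input of [5] is

$$\mathbf u=-2g\hat kS(\boldsymbol\beta_v)J\boldsymbol\omega-4\dot g\hat kJ\boldsymbol\beta_v-2g\dot{\hat k}J\boldsymbol\beta_v-2g\hat kJ\dot{\boldsymbol\beta}_v-\tfrac12g\hat k(1+\beta_0)J\boldsymbol\Omega. \tag{8}$$

The augmented state $\boldsymbol\Omega$ and two error measures are defined by

$$\boldsymbol\Omega=\boldsymbol\omega+2g^2\hat k\boldsymbol\beta_v,\qquad E=\boldsymbol\Omega^\top J\boldsymbol\Omega,\qquad W=E+2(1-\beta_0). \tag{9}$$

For a learning rate $\gamma>0$, the scaling factor obeys

$$\dot{\hat k}=\gamma Rg^2(1+\beta_0)E+2\gamma Rg^2\|\boldsymbol\beta_v\|^2=\gamma RpW, \tag{10}$$

so $\hat k$ is nondecreasing. Eq. (18) of [5] prints the second term with a minus sign and without the square. The law above is the one that cancels the bracket in Eq. (17) of [5], as the argument there requires.

**Theorem 1.** *Let $g$ be bounded, $C^1$ and PE, and let $\lambda,\gamma,R(0)>0$. For every initial attitude, initial angular velocity and $\hat k(0)\in\mathbb R$, the solution of Eqs. (3)–(5) and (8)–(10) exists for all $t\ge0$, and the following hold.*

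*(a) If Eq. (7) holds, then $1-\beta_0$, $\boldsymbol\beta_v$, $\boldsymbol\Omega$ and $\boldsymbol\omega$ tend to zero exponentially, with constants that may depend on the trajectory.*

*(b) Whether or not Eq. (7) holds, $\hat k$ has a finite limit and $\boldsymbol\beta_v$, $\boldsymbol\Omega$ and $\boldsymbol\omega$ tend to zero. Moreover, $\beta_0\to1$ if Eq. (7) holds, and $\beta_0\to-1$ otherwise.*

### The Integrating Factor

Substituting Eqs. (8) and (9) into the equations of motion gives

$$J\dot{\boldsymbol\Omega}=-S(\boldsymbol\Omega)J\boldsymbol\omega-\tfrac12\hat kpJ\boldsymbol\Omega,\qquad \dot\beta_0=\hat kp(1-\beta_0)-\tfrac12\boldsymbol\beta_v^\top\boldsymbol\Omega. \tag{11}$$

Hence $\dot E=-\hat kpE$ and $\dot W=-\hat kpW+\boldsymbol\beta_v^\top\boldsymbol\Omega$. Set

$$\phi(t)=\exp\Big(-\int_0^t\hat kp\,d\tau\Big),\qquad Z=W/\phi .$$

Using $\|\boldsymbol\beta_v\|^2\le W$ and $\|\boldsymbol\Omega\|^2\le E/J_{\min}$, we obtain

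$$E=E(0)\phi,\qquad \dot Z=\boldsymbol\beta_v^\top\boldsymbol\Omega/\phi,\qquad |\dot Z|\le\sqrt{E(0)Z/J_{\min}}. \tag{12}$$

If $E(0)=0$, then $Z$ is constant. Otherwise $Z\ge E(0)>0$, and the derivative of $\sqrt Z$ is at most $a\sqrt{W(0)}$, where $a=1/(2\sqrt{J_{\min}})$. In both cases

$$c\,\phi(t)\le W(t)\le W(0)(1+at)^2\phi(t), \tag{13}$$

with a constant $c$ that is positive unless $W(0)=0$.

Since $\hat k\ge\hat k(0)$, we have $\phi\le e^{Ct}$. Eqs. (13) and (10) then bound $W$ and $\hat k$ on bounded intervals, so the solution exists for all time. The same equations give the following implication.

> $(\ast)$ If $\phi$ decays exponentially, then $\hat k$ is bounded, and $W$ and $\boldsymbol\omega$ decay exponentially.

Indeed, $W$ decays exponentially by Eq. (13), so $\dot{\hat k}\le CW$ is integrable, and then $\|\boldsymbol\omega\|\le C\sqrt W$ by Eq. (9).

### Proof of Part (a)

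If $W(0)=0$, then $W\equiv0$ and there is nothing to prove. Suppose $W(0)>0$. Integrating the filter equation gives

$$\int_0^tp\,d\tau\ge\lambda R_{\min}t-R(0). \tag{14}$$

If $\hat k$ were never positive, we would have $\phi\ge1$ and hence $\dot{\hat k}\ge\gamma R_{\min}c\,p$. Eq. (14) would then force $\hat k\to\infty$, a contradiction. So $\hat k$ eventually stays above a positive constant. By Eq. (14), $\phi$ decays exponentially, and $(\ast)$ applies. ∎

### Proof of Part (b)

**Step 1: $\hat k$ is bounded.** Suppose not. The hypotheses are invariant under a forward shift of the time origin, so we may assume $\hat k\ge1$ throughout. Then $\phi\le1$, and $W\le E(0)+4$.

Apply the same integrating factor to the opposite quaternion by setting $Y=(1+\beta_0)/\phi$. Since $\|\boldsymbol\beta_v\|^2\le2Y\phi$ and $\|\boldsymbol\Omega\|^2\le C\phi$, Eq. (11) and Young's inequality give

$$\dot Y=2\hat kg^2Y-\frac{\boldsymbol\beta_v^\top\boldsymbol\Omega}{2\phi}\ \ge\ 2g^2Y-C\sqrt Y\ \ge\ (2g^2-\alpha)Y-C .$$

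By Eq. (2), $\int_s^t(2g^2-\alpha)\,d\tau\ge\alpha(t-s)-2\mu_1$. Integrating the linear inequality therefore gives a constant $M$ such that

$$Y(s)\le M+e^{2\mu_1-\alpha(t-s)}\,Y(t)\qquad\text{for all }0\le s\le t .$$

If $Y(s)>M$ for some $s$, then $Y$ grows exponentially. Hence $\phi\le2/Y$ decays exponentially, and $\hat k$ is bounded by $(\ast)$.

Otherwise $p=g^2Y\phi\le C\phi$, so $p^2\le C\hat kp\phi=-C\dot\phi$ is integrable. So is $R^2$, because $\frac{d}{dt}R^2\le-\lambda R^2+p^2/\lambda$. Thus $\dot{\hat k}\le CRp$ is integrable, and $\hat k$ is again bounded.

Both cases contradict the supposition. Being monotone and bounded, $\hat k$ has a finite limit.

**Step 2: the weighted attitude error vanishes.** Put

$$q=g^2\|\boldsymbol\beta_v\|^2=p(1-\beta_0),\qquad Q(t)=\int_t^{t+T}q\,d\tau .$$

Since $p\ge q/2$ and $pW\ge2q$, Eqs. (6) and (10) give

$$\hat k(t+T)-\hat k(t)\ge\gamma e^{-\lambda T}\int_t^{t+T}q(\tau)\int_t^\tau q(s)\,ds\,d\tau=\tfrac12\gamma e^{-\lambda T}Q(t)^2 .$$

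Hence $Q(t)\to0$.

**Step 3: $\boldsymbol\Omega\to0$.** The sign of $\hat k$ is eventually constant, so $E=E(0)\phi$ is eventually monotone. If $E$ does not tend to zero, then $\|\boldsymbol\Omega\|$ has a positive lower bound. We show that the body then spends too little time near $\boldsymbol\beta_v=0$ for Step 2 to hold.

The lower bound and Step 1 give $\|\boldsymbol\omega-\boldsymbol\Omega\|\le C\|\boldsymbol\beta_v\|\|\boldsymbol\Omega\|$. By Eqs. (3) and (11),

$$|\dot\beta_0|\le C\|\boldsymbol\Omega\|,\qquad\|\dot{\boldsymbol\Omega}\|\le C\|\boldsymbol\Omega\|^2,\qquad\big\|\dot{\boldsymbol\beta}_v-\tfrac12\beta_0\boldsymbol\Omega\big\|\le C\|\boldsymbol\beta_v\|\|\boldsymbol\Omega\|. \tag{15}$$

Thus $\mathbf w=\beta_0\boldsymbol\Omega/\|\boldsymbol\Omega\|^2$ and $\dot{\mathbf w}$ are bounded. For $0<\varepsilon\le1/2$, define

$$r=\sqrt{\|\boldsymbol\beta_v\|^2+\varepsilon^2},\qquad F=\mathbf w^\top\boldsymbol\beta_v/r .$$

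The Jacobian of $\boldsymbol\beta_v\mapsto\boldsymbol\beta_v/r$ is the symmetric matrix $H=I/r-\boldsymbol\beta_v\boldsymbol\beta_v^\top/r^3$, whose eigenvalues lie in $[\varepsilon^2/r^3,\,1/r]$. With constants independent of $\varepsilon$, we have $|F|\le C$ and, by Eq. (15),

$$\dot F=\tfrac12\beta_0\mathbf w^\top H\boldsymbol\Omega+\mathbf w^\top H\big(\dot{\boldsymbol\beta}_v-\tfrac12\beta_0\boldsymbol\Omega\big)+\frac{\dot{\mathbf w}^\top\boldsymbol\beta_v}{r}\ \ge\ \frac{\beta_0^2\varepsilon^2}{2r^3}-C .$$

The last fraction is nonnegative, and it is at least $1/(8\varepsilon)$ when $\|\boldsymbol\beta_v\|\le\varepsilon$. Integration over $[t,t+T]$ shows that these instants occupy a total time of at most $C\varepsilon$. Since $g$ is bounded and PE,

$$Q(t)\ge\varepsilon^2(\mu_1-C\varepsilon)\qquad\text{for all }t\ge0 .$$

For small $\varepsilon$ this contradicts Step 2.

**Step 4: the remaining states converge.** By Eq. (1), $\|\boldsymbol\beta_v\|^2\le Q(t)/\mu_1$ at some instant of $[t,t+T]$. By Eq. (11), the derivative of $\|\boldsymbol\beta_v\|^2=1-\beta_0^2$ is at most $Cq+\|\boldsymbol\Omega\|$ in magnitude. Therefore

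$$\|\boldsymbol\beta_v(t)\|^2\le CQ(t)+\int_t^{t+T}\|\boldsymbol\Omega\|\,d\tau\longrightarrow0 ,$$

and $\boldsymbol\omega=\boldsymbol\Omega-2g^2\hat k\boldsymbol\beta_v\to0$.

By continuity, $\beta_0$ tends to $+1$ or to $-1$. If it tends to $+1$, Eqs. (1) and (6) give $R(t+T)\ge e^{-\lambda T}\mu_1$ for large $t$, so Eq. (7) holds. The converse is part (a). ∎

## Single-Axis Example

This section is not needed for Theorem 1. It shows that the limit $\beta_0\to-1$ cannot be excluded by assuming that $\beta_0=-1$ only at isolated instants. Fix $g$, $J$, $\lambda$, $\gamma$ and $R(0)$ as in Theorem 1, and any $\hat k(0)=\kappa>0$.

We first note that the target $W=0$ is locally exponentially stable. Apply Eq. (13) from a starting time $s$. As long as $\beta_0\ge0$ we have $p\ge g^2$, so Eq. (2) gives

$$W(s+\tau)\le W(s)(1+a\tau)^2e^{-\kappa(\alpha\tau-\mu_1)}\le L\,W(s), \tag{16}$$

where $L>1$ is the supremum over $\tau\ge0$ of the factor multiplying $W(s)$. Since $W<1$ implies $\beta_0>1/2$, a solution with $W(s)<1/L$ satisfies Eq. (16) and $\beta_0>1/2$ at all later times.

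Now let $\mathbf e$ be a unit eigenvector of $J$. The closed loop preserves motions of the form $\beta_0=\cos\theta$, $\boldsymbol\beta_v=\sin\theta\,\mathbf e$, $\boldsymbol\Omega=\nu\mathbf e$, for which

$$\dot\theta=\tfrac12\nu-g^2\hat k\sin\theta,\qquad\nu=\nu(0)\sqrt\phi .$$

Fix $\nu(0)>0$ so small that $E(0)<1/L$. Then $\dot\theta>0$ whenever $\theta$ equals $0$ or $\pi$. Consider two sets of initial angles $\theta(0)\in[0,\pi]$:

- $\mathcal A$ consists of those for which $\theta(t)>\pi$ at some time $t$.
- $\mathcal B$ consists of those for which there is a time $s\ge0$ with $W(s)<1/L$ and $\theta<\pi$ on $[0,s]$.

Both sets are open in $[0,\pi]$ by continuous dependence on initial data, and they are disjoint by the stability property above. Also $\pi\in\mathcal A$ and $0\in\mathcal B$. Since $[0,\pi]$ is connected, some initial angle lies in neither set.

The corresponding solution never reaches $\theta=\pi$, because it would then cross that value. Thus $0\le\theta<\pi$ and $\beta_0>-1$ at all times. As its initial angle is not in $\mathcal B$, it also has $W\ge1/L$ at all times. By Theorem 1, Eq. (7) fails and $\beta_0\to-1$.

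The bound (7) and the intermediate claim $\beta_0\to1$ in [5] therefore do not follow from the assumptions stated there, although the control objective is still met. The example concerns the controller of [5], and no claim is made about the different closed loop of [4].

## Conclusions

A direct convergence proof was given for the dynamically scaled controller of Ram and Akella, with the update law (10) and any bounded, $C^1$, persistently exciting gain. Under the filter lower bound used in the original analysis, one integrating factor gives exponential convergence along each trajectory for every bandwidth. That bound can fail, and it does so exactly when the quaternion converges to the other representative of the desired attitude. In all cases the scaling factor remains bounded and the spacecraft comes asymptotically to rest at the desired attitude.
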